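# Homological characterizations of error bounds and of Guignard's constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsystems of a finite inequality system that satisfy the Mangasarian–Fromovitz condition at a feasible point (Slater's condition, for convex data) form a simplicial complex. Each infeasible point selects the subcomplex spanned by the constraints that it violates. We show that the topology of these subcomplexes governs Lipschitz error bounds in Banach spaces.

1. For locally Lipschitz data, the local error bound holds if the subcomplexes selected near the point are rationally acyclic.
2. For $C^1$ data, convex or not, this condition is also necessary. It is equivalent to an inclusion–exclusion formula and to a sign-exact form of quasinormality. It also characterizes error bounds that are uniform in a parameter.
3. For convex $C^1$ data, it is equivalent to Guignard's condition at all nearby feasible points. That property therefore depends only on the nearby signs of the constraint functions.
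4. For convex analytic data, Guignard's condition on the whole feasible set is decided by the codimension of that set and one homology group.

For nondifferentiable convex data, a condition on Euler characteristics suffices and gives an exact formula for the distance near the feasible set. An example shows that no criterion in terms of signs can be both necessary and sufficient in that case.

**Keywords.** Error bound, Guignard's condition, Slater complex, quasinormality, inclusion–exclusion, SCHIP property.

**MSC.** 49J52, 90C25, 90C31, 52A35, 55M20

## 1 Introduction

Multiplier rules and convergence estimates both rest on a comparison between a feasible set and the functions that describe it. Let $X$ be a Banach space, let $I=\{1,\dots,m\}$, and suppose that an objective is to be minimized subject to
$$g_i(x)\le 0,\qquad i\in I. \tag{1}$$
We write $S$ for the solution set of (1), and
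$$I(x)=\{i:g_i(x)=0\},\qquad V(x)=\{i:g_i(x)>0\},\qquad g_+=\max(0,g_1,\dots,g_m).$$
When the $g_i$ are convex and continuous, multipliers exist for all continuous convex objectives minimized at $x\in S$ exactly when the normal cone to $S$ satisfies
$$N(S,x)=\sum_{i\in I(x)}\mathbb R_+\partial g_i(x). \tag{2}$$
Following Barbara and Jourani [2], we call (2) *Guignard's condition*. Its quantitative counterpart is the following property.

**Definition 1.1 (Local error bound)** *System (1) has an error bound at $\bar x\in S$ if there is $\alpha>0$ such that*
$$d(x,S)\le\alpha\, g_+(x)\quad\text{for all $x$ near $\bar x$.} \tag{3}$$

For differentiable convex data, (3) is equivalent to the validity of (2) near $\bar x$. This is due to Li [15] in finite dimension. See [18, 2] for Banach spaces and [4, 13] for conic versions. The paper [2] also treats two special nondifferentiable cases and shows that the equivalence fails in general. Its estimate for differentiable systems is a maximum over the family
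$$\mathcal I=\{J\subset I:\ \text{some $x$ satisfies } g_i(x)<0 \text{ for all } i\in J\}$$
of Slater subsystems. This family is a simplicial complex, which we call the *Slater complex*. It suggests a question:

*Can the error bound be read off from the way in which the regular subsystems fit together?*

The question makes sense without convexity. For locally Lipschitz data, let $g_i^\circ$ be Clarke's directional derivative and put
$$\Delta=\{J\subset I(\bar x):\ \text{some $h$ satisfies } g_i^\circ(\bar x;h)<0\text{ for all } i\in J\}.$$
This is the complex of subsystems that satisfy the Mangasarian–Fromovitz condition at $\bar x$. For convex data it consists of the members of $\mathcal I$ contained in $I(\bar x)$. For any complex $\Gamma$ we set $\Gamma[V]=\{J\in\Gamma:J\subset V\}$.

**Definition 1.2 (Homological condition)** *Condition* (H) *holds at $\bar x\in S$ if, for every infeasible $x$ near $\bar x$, the complex $\Delta[V(x)]$ has the rational homology of a point.*

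**Example 1.1** Let $u_1,u_2,u_3$ be unit vectors of the Euclidean space $\mathbb R^n$ with sum zero, and let $g_i(x)=\|x\|^2-2\langle u_i,x\rangle$. Then $S=\{0\}$ and $\Delta$ is the boundary of a triangle.

If $n=2$, no point near $0$ violates all three constraints. Each infeasible point near $0$ selects a vertex or an edge, so (H) holds, and so does (3). If $n=3$, the nonzero points orthogonal to the $u_i$ select the whole of $\Delta$, which is a circle. Both (H) and (3) fail.

Our main results are
$$\text{(H)}\Longrightarrow\text{error bound}\quad\text{for locally Lipschitz data (Corollary 3.1)},$$
$$\text{(H)}\Longleftrightarrow\text{error bound}\quad\text{for $C^1$ data (Theorem 4.1)}.$$
Condition (H) involves neither distances nor the sizes of the violations. For convex data it involves no derivatives either. Consequently, the error bound of a convex $C^1$ system passes to every continuous convex system with the same local sign vectors (Corollary 5.1).

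The closest earlier criteria are of two kinds. Quasinormality, introduced by Hestenes [10], uses only the gradients at $\bar x$ and the nearby signs. It implies the error bound [16] but is not necessary for it. In our language it requires every $\Delta[V(x)]$ to be a full simplex.

The exact criteria known to us for smooth systems compare the sizes of the violations. Klatte and Kummer [14] require the Mangasarian–Fromovitz condition for the *most* violated constraints; see also the sufficient conditions in [9]. Relaxed quasinormality, shown in [1] to be equivalent to the error bound, compares the orders of magnitude of the violations. Theorem 4.1 shows that signs are enough. For nonsmooth data, the usual sufficient conditions bound a slope of $g_+$ from below [6]. Condition (H) can hold when that slope vanishes at infeasible points arbitrarily near $\bar x$ (Example 7.3).

Several tools come from outside optimization. Complexes whose selected subcomplexes are contractible are the *abstract tubes* of Naiman and Wynn [17], who used them to shorten inclusion–exclusion formulas in probability. Lemma 3.1 is an intersection result of Knaster–Kuratowski–Mazurkiewicz type, in the spirit of Horvath [12]. The additivity of the distance function used in Section 5 is classical in convex geometry [20].

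Section 2 collects the background. Sections 3 and 4 prove the sufficiency and the necessity of (H). Sections 5 and 6 give the local and global characterizations of Guignard's condition. Section 7 marks the limits of the results, and Section 8 applies them to intersections of convex sets.

## 2 Preliminaries

The open ball with centre $x$ and radius $r$ is $B(x,r)$. The function $1_C$ equals $1$ on $C$ and $0$ elsewhere. For $K\subset I$ we put $S_K=\{x:g_i(x)\le0\ \forall i\in K\}$, so that $S_\emptyset=X$. The notation $C^1$ refers to the Fréchet derivative.

A *complex* on $I$ is a family $\Gamma$ of subsets of $I$ that contains $\emptyset$ and is closed under taking subsets. It need not contain every singleton. Its realization is
$$|\Gamma|=\Big\{s\in\mathbb R^I_+:\ \sum_i s_i=1,\ \operatorname{supp}s\in\Gamma\Big\}.$$
Homology is reduced and has rational coefficients, and $\Gamma$ is *acyclic* if all its homology groups vanish. The complex $\{\emptyset\}$ is regarded as the sphere of dimension $-1$. It has $\tilde H_{-1}=\mathbb Q$ and is not acyclic. If some $j$ satisfies $J\cup\{j\}\in\Gamma$ for all $J\in\Gamma$, then $\Gamma$ is a *cone* with apex $j$, and it is acyclic.

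We use three classical results.

* **Nerve theorem** [8, Corollary 4G.3]. A finite union of open convex sets $U_i\subset\mathbb R^r$ is homotopy equivalent to the complex $\{J:\bigcap_{i\in J}U_i\neq\emptyset\}$.
* **Coincidence theorem** (Eilenberg and Montgomery [5]). Let $P$ be a nonempty convex polytope, $E$ a compact metric space, and $\pi,\omega:E\to P$ continuous maps. If every fibre of $\pi$ is homeomorphic to the realization of an acyclic complex, then $\pi(z)=\omega(z)$ for some $z\in E$.
* **Euler characteristic** (Hadwiger; see [3, Section I.7]). If finitely many compact convex sets $Q_l\subset\mathbb R^n$ and real numbers $b_l$ satisfy $\sum_l b_l1_{Q_l}=0$, then $\sum_{l:\,Q_l\ne\emptyset}b_l=0$.

Define the integers
$$e(\Gamma)=\sum_{J\in\Gamma}(-1)^{|J|},\qquad c_K(\Gamma)=\sum_{J\in\Gamma,\ J\supset K}(-1)^{|J\setminus K|}.$$
The number $e(\Gamma)$ is one minus the Euler characteristic of $|\Gamma|$. It is $0$ for an acyclic complex and $\pm1$ for a homotopy sphere.

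**Lemma 2.1** *Let $\Gamma$ be a complex on $I$ and let $\Omega\subset X$. Then $e(\Gamma[V(x)])=0$ for all $x\in\Omega\setminus S$ if and only if*
$$1_S=\sum_{K\in\Gamma}c_K(\Gamma)\,1_{S_K}\quad\text{on }\Omega. \tag{4}$$

**Proof.** Expanding the products below gives
$$e(\Gamma[V(x)])=\sum_{J\in\Gamma}(-1)^{|J|}\prod_{i\in J}\big(1-1_{S_{\{i\}}}(x)\big)=\sum_{K\in\Gamma}c_K(\Gamma)1_{S_K}(x).$$
For $x\in S$ the left side is $e(\{\emptyset\})=1$. □

A finite family $(a_i)_{i\in V}$ in $X^*$ is *balanced* if $\sum_{i\in V}\lambda_ia_i=0$ for some strictly positive $\lambda_i$. The empty family is balanced.

**Lemma 2.2** *Let $\Gamma$ consist of the sets $J\subset V$ for which some $h$ satisfies $\langle a_i,h\rangle<0$ for all $i\in J$. Let $r$ be the dimension of the span of the $a_i$. If the family is balanced, then $\Gamma$ is homotopy equivalent to a sphere of dimension $r-1$. Otherwise $\Gamma$ is a cone.*

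**Proof.** We work in $X/\bigcap_i\ker a_i\cong\mathbb R^r$. If the family is balanced, the sets $\{h:\langle a_i,h\rangle<0\}$ have union $\mathbb R^r\setminus\{0\}$, and the nerve theorem applies.

Otherwise, Stiemke's alternative gives $h_0$ and $j$ with $\langle a_i,h_0\rangle\le0$ for all $i$ and $\langle a_j,h_0\rangle<0$. If $h$ shows that $J\in\Gamma$, then $h+th_0$ shows, for large $t$, that $J\cup\{j\}\in\Gamma$. □

The next statement follows at once from [2, Lemma 2.1].

**Lemma 2.3** *Let $C\subset X$ be nonempty, closed and convex, let $x\notin C$, and let $0<\theta<1$. There are $u\in C$ and $x^*\in\partial d(\cdot,C)(u)$ with $\langle x^*,x-u\rangle\ge\theta\|x-u\|$. In particular, $x^*\in N(C,u)$, $\|x^*\|\le1$ and $\|x-u\|\le d(x,C)/\theta$.*

Finally, suppose that the data are convex and that $\emptyset\ne K\in\mathcal I$. Fix $x_K$ and $\eta_K>0$ with $g_i(x_K)\le-\eta_K$ for $i\in K$. Moving from $x$ towards $x_K$ gives Robinson's estimate [19]
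$$d(x,S_K)\le\frac{\|x-x_K\|}{\eta_K}\,g_+(x)\qquad\forall x\in X. \tag{5}$$

## 3 A homological criterion for error bounds of nondifferentiable systems

We start with a quantitative statement. It assumes neither convexity nor the existence of a feasible point.

**Theorem 3.1** *Let $g_i:X\to\mathbb R$ be lower semicontinuous, $\Omega\subset X$, $\alpha>0$, and let $\Gamma$ be a complex on $I$. Assume the following.*

1. *For each nonempty $J\in\Gamma$ there is $h_J$ with $\|h_J\|\le\alpha$ such that*
$$g_i(y+sh_J)\le g_i(y)-s\quad\text{whenever } i\in J,\ s\ge0,\ y\in\Omega,\ y+sh_J\in\Omega. \tag{6}$$
2. *The complex $\Gamma[V(y)]$ is acyclic for every $y\in\Omega\setminus S$.*

*If the closed ball with centre $x$ and radius $\alpha g_+(x)$ lies in $\Omega$, then it meets $S$.*

The proof rests on an intersection lemma.

**Lemma 3.1** *Let $P$ be a nonempty convex polytope and let $C_i\subset P$, $i\in I$, be closed. Put $V(y)=\{i:y\notin C_i\}$. Let $\Gamma$ be a complex on $I$, and let points $z_J\in P$, $\emptyset\ne J\in\Gamma$, satisfy*
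$$\operatorname{co}\{z_J: i\in J\in\Gamma\}\subset C_i\qquad\forall i\in I. \tag{7}$$
*If $\Gamma[V(y)]$ is acyclic for every $y\in P$ with $V(y)\ne\emptyset$, then $\bigcap_iC_i\neq\emptyset$.*

**Proof.** Suppose that the intersection is empty. Then $\Gamma[V(y)]$ is acyclic for every $y\in P$.

**Step 1: a map from $|\Gamma|$ to $P$.** Let $\psi:|\Gamma|\to P$ send the barycentre of each $J$ to $z_J$ and be affine on the simplices of the barycentric subdivision. This map is continuous.

A point $s\in|\Gamma|$ is a convex combination of the barycentres of a chain $\emptyset\ne J_1\subset\dots\subset J_l=\operatorname{supp}s$. By (7), $\psi(s)\in C_i$ for $i\in J_1$. Therefore
$$\operatorname{supp}s\not\subset V(\psi(s))\qquad\forall s\in|\Gamma|. \tag{8}$$

**Step 2: a monotone labelling of a triangulation of $P$.** For $\varepsilon>0$, the sets
$$\{y'\in P:\ \|y'-y\|<\varepsilon,\ V(y)\subset V(y')\},\qquad y\in P,$$
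form an open cover of $P$. By Lebesgue's covering lemma there is $\delta(\varepsilon)\in(0,\varepsilon]$ with the following property. For each $b\in P$ there is $y\in P$ such that
$$\|y-b\|<\varepsilon,\qquad V(y)\subset V(y')\quad\forall y'\in P\cap B(b,\delta(\varepsilon)). \tag{9}$$

Let $n=\dim P$. Put $\varepsilon_0=1$, $\delta_q=\delta(\varepsilon_q)$ and $\varepsilon_{q+1}=\delta_q/2$. Triangulate $P$ by simplices of diameter less than $\delta_n/2$. For a simplex $\sigma$ of dimension $q$, apply (9) to its barycentre $b_\sigma$ with $\varepsilon=\varepsilon_q$. Call the resulting point $y_\sigma$ and put $W_\sigma=V(y_\sigma)$. Then $\Gamma[W_\sigma]$ is acyclic, and $W_\sigma\subset V(y)$ for all $y\in\sigma$.

If $\tau$ is a face of $\sigma$ of dimension $q'<q$, then
$$\|y_\sigma-b_\tau\|<\varepsilon_q+\delta_n/2\le\delta_{q'}.$$
Hence $W_\tau\subset W_\sigma$, by (9).

**Step 3: a coincidence.** Each $y\in P$ lies in the relative interior of exactly one simplex of the barycentric subdivision of this triangulation. That simplex corresponds to a chain $\sigma_1\subset\dots\subset\sigma_l$, and $y\in\sigma_l$. Put $W(y)=W_{\sigma_1}$. By Step 2,
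$$W(y)\subset W_{\sigma_l}\subset V(y).$$
If $y'$ is close enough to $y$, its chain contains the chain of $y$, and so $W(y')\subset W(y)$. It follows that
$$E=\{(y,s)\in P\times|\Gamma|:\ \operatorname{supp}s\subset W(y)\}$$
is closed, hence compact.

The fibres of the projection $(y,s)\mapsto y$ are the acyclic sets $|\Gamma[W(y)]|$. The coincidence theorem gives $(y,s)\in E$ with $y=\psi(s)$. Then $\operatorname{supp}s\subset V(\psi(s))$, which contradicts (8). □

**Proof of Theorem 3.1.** We may assume that $t=g_+(x)>0$. Since $\Gamma[V(x)]$ is acyclic, $\Gamma\neq\{\emptyset\}$. Put $z_J=x+th_J$, let $P$ be the convex hull of these points, and let $C_i=P\cap S_{\{i\}}$. The polytope $P$ lies in the given ball, and the sets $C_i$ are closed.

Fix $i$ and a convex combination $z=\sum_{J\ni i}\theta_Jz_J$. We pass from $x$ to $z$ by the successive steps $t\theta_Jh_J$. All intermediate points lie in the ball, so (6) gives $g_i(z)\le g_i(x)-t\le0$. Thus (7) holds, and Lemma 3.1 provides a point of $P\cap S$. □

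**Corollary 3.1** *Let the $g_i$ be locally Lipschitz and let* (H) *hold at $\bar x\in S$. Then (3) holds for every $\alpha>0$ such that*
$$\alpha\sup_{\|h\|\le1}\ \min_{i\in J}\big(-g_i^\circ(\bar x;h)\big)>1\quad\text{for all nonempty }J\in\Delta.$$
*In particular, (1) has an error bound at $\bar x$.*

**Proof.** The suprema are positive by the definition of $\Delta$, so such numbers $\alpha$ exist. Choose $h_J$ with $\|h_J\|\le\alpha$ and $g_i^\circ(\bar x;h_J)<-1$ for $i\in J$. By the definition of $g_i^\circ$, the inequality in (6) holds for $y$ near $\bar x$ and small $s\ge0$. Since $h_J\ne0$, it follows that (6) holds on a small ball $\Omega$ about $\bar x$. Apply Theorem 3.1 with $\Gamma=\Delta$, noting that $g_+(x)\to0$ as $x\to\bar x$. □

**Remark 3.1** Theorem 3.1 contains Hoffman's bound [11]. For a solvable affine system, take $\Omega=X$ and let $\Gamma$ be the complex that Lemma 2.2 associates with the gradients. A positive combination of constraints with zero gradient is a nonpositive constant. No nonempty $V(y)$ is therefore balanced, and each $\Gamma[V(y)]$ with $y\notin S$ is a cone.

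## 4 Homological characterization of error bounds for differentiable systems

For smooth data the criterion is exact.

**Theorem 4.1** *Let the $g_i$ be $C^1$ and let $\bar x\in S$. The following are equivalent.*

* i) *System (1) has an error bound at $\bar x$.*
* ii) *There is no infeasible $x$ near $\bar x$ for which $(\nabla g_i(\bar x))_{i\in V(x)}$ is balanced.*
* iii) *Condition* (H) *holds at $\bar x$.*
* iv) *Near $\bar x$ one has $1_S=\sum_{K\in\Delta}c_K(\Delta)\,1_{S_K}$.*

**Proof.** For $x$ near $\bar x$ we have $V(x)\subset I(\bar x)$. By Lemma 2.2, $\Delta[V(x)]$ is a homotopy sphere when the family in ii) is balanced, and a cone otherwise. Together with Lemma 2.1, this proves that ii), iii) and iv) are equivalent. Corollary 3.1 gives iii) ⇒ i).

i) ⇒ ii): Suppose that ii) fails. Since $I$ is finite, there are $x_k\to\bar x$, a nonempty set $V$ with $V(x_k)=V$ for all $k$, and numbers $\lambda_i\ge1$ such that $\ell=\sum_{i\in V}\lambda_ig_i$ satisfies $\nabla\ell(\bar x)=0$.

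By (3), for large $k$ there is $u_k\in S$ with $\|x_k-u_k\|\le2\alpha g_+(x_k)$. In particular $u_k\to\bar x$. Because $V$ is exactly the set of violated constraints, $g_+(x_k)\le\ell(x_k)$. Also $\ell(u_k)\le0$. The mean value theorem now gives
$$0<g_+(x_k)\le\ell(x_k)-\ell(u_k)=o(\|x_k-u_k\|)=o(g_+(x_k)), \tag{10}$$
a contradiction. □

Thus a smooth system has an error bound precisely when its feasible set is, locally, a prescribed signed sum of the feasible sets of its regular subsystems.

Writing each equation as two inequalities, we obtain the following form of i) ⇔ ii).

**Corollary 4.1 (Sign-exact quasinormality)** *Let $\bar x$ solve a finite $C^1$ system $g_i\le0$, $f_j=0$. The error bound with residual $\max(g_+,\max_j|f_j|)$ fails at $\bar x$ if and only if there are $(\lambda,\mu)\neq0$ and $x_k\to\bar x$ such that*
$$\sum_i\lambda_i\nabla g_i(\bar x)+\sum_j\mu_j\nabla f_j(\bar x)=0$$
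*and, for all $i,j,k$,*
$$\operatorname{sgn}\max(g_i(x_k),0)=\operatorname{sgn}\lambda_i,\qquad \operatorname{sgn}f_j(x_k)=\operatorname{sgn}\mu_j.$$

In the definition of quasinormality, the signs are matched only where the multiplier is nonzero. Matching the zeros as well turns that sufficient condition into a characterization.

Since Theorem 3.1 does not presuppose feasibility, it also applies to perturbed systems. The uniform bound below is called Robinson stability in [7], where sufficient conditions for it are given. It includes the solvability of all nearby systems, because $d(x,\emptyset)=+\infty$.

**Theorem 4.2** *Let $\Lambda$ be a metric space, and let $g_i(x,p)$ and $\nabla_xg_i(x,p)$ be continuous on $X\times\Lambda$. Define $S(p)$, $V(x,p)$ and $g_+(x,p)$ from the system $g_i(\cdot,p)\le0$. Let $\bar x\in S(\bar p)$, and let $\Delta$ be the complex of the system $g_i(\cdot,\bar p)\le0$ at $\bar x$. The following are equivalent.*

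1. *For some $\alpha>0$, one has $d(x,S(p))\le\alpha g_+(x,p)$ for all $(x,p)$ near $(\bar x,\bar p)$.*
2. *The complex $\Delta[V(x,p)]$ is acyclic for all $(x,p)$ near $(\bar x,\bar p)$ with $x\notin S(p)$.*

**Proof.** 2 ⇒ 1: Choose $h_J$ with $\langle\nabla_xg_i(\bar x,\bar p),h_J\rangle<-1$ for $i\in J\in\Delta$. By continuity of the derivatives, there is one ball $\Omega$ about $\bar x$ on which (6) holds for $g_i(\cdot,p)$ for all $p$ near $\bar p$. After shrinking $\Omega$, apply Theorem 3.1 to each of these systems.

1 ⇒ 2: If 2 fails, Lemma 2.2 gives $(x_k,p_k)\to(\bar x,\bar p)$ with $V(x_k,p_k)=V\neq\emptyset$, and numbers $\lambda_i\ge1$ with $\sum_{i\in V}\lambda_i\nabla_xg_i(\bar x,\bar p)=0$. Choose $u_k\in S(p_k)$ with $\|x_k-u_k\|\le2\alpha g_+(x_k,p_k)$. The derivative of $\sum_{i\in V}\lambda_ig_i(\cdot,p_k)$ tends to zero uniformly on $[x_k,u_k]$. We obtain the contradiction (10) again. □

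## 5 Homological characterization of Guignard's constraint qualification for convex systems

For convex data, acyclicity can be weakened to a condition on the Euler characteristic, and the error bound becomes an identity. We write $c_K=c_K(\mathcal I)$.

**Theorem 5.1** *Let the $g_i$ be convex and continuous, and let $\bar x\in S$. Each of the following assertions implies the next.*

* i) *The complex $\mathcal I[V(x)]$ is acyclic for every infeasible $x$ near $\bar x$.*
* ii) *One has $e(\mathcal I[V(x)])=0$ for every infeasible $x$ near $\bar x$.*
* iii) *For every $x$ near $\bar x$,*
$$d(x,S)=\sum_{K\in\mathcal I}c_K\,d(x,S_K)=\max_{K\in\mathcal I}d(x,S_K).$$
* iv) *System (1) has an error bound at $\bar x$.*
* v) *Guignard's condition holds at every point of $S$ near $\bar x$.*

*If the $g_i$ are also $C^1$, all five assertions are equivalent.*

*With or without differentiability, if* ii) *holds at every point of $S$, then there is $c>0$ such that*
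$$d(x,S)=\max_{K\in\mathcal I}d(x,S_K)\le c\,(1+\|x\|)\,g_+(x)\qquad\forall x\in X. \tag{11}$$

**Proof.** The implication i) ⇒ ii) is immediate.

ii) ⇒ iii): By Lemma 2.1, identity (4) holds for $\Gamma=\mathcal I$ on some ball $B(\bar x,2r)$. Fix $x\in B(\bar x,r)$, and put $d=d(x,S)$ and $d_K=d(x,S_K)$. Then $d_K\le d<r$.

Let $0<\rho\le r$. Among the sets $S\cap B(x,\rho)$ and $S_K\cap B(x,\rho)$, $K\in\mathcal I$, choose one point in each that is nonempty. Let $Q\subset B(x,\rho)$ be the convex hull of these points. Then
$$1_{S\cap Q}=\sum_Kc_K1_{S_K\cap Q}$$
is a relation between compact convex sets in a finite-dimensional space. Taking Euler characteristics, we get
$$[d<\rho]=\sum_{K\in\mathcal I}c_K\,[d_K<\rho], \tag{12}$$
where a bracket is $1$ if its content is true and $0$ otherwise.

For $\rho=r$ this gives $\sum_Kc_K=1$. Integrating (12) over $(0,r)$ then gives $d=\sum_Kc_Kd_K$. If $\max_Kd_K<d$, then (12) with $\rho=d$ reads $0=1$. Hence $d=\max_Kd_K$.

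iii) ⇒ iv): This follows from (5).

iv) ⇒ v): At $u\in S$ near $\bar x$, inequality (3) gives
$$\partial d(\cdot,S)(u)\subset\alpha\,\partial g_+(u)=\alpha\operatorname{co}\Big(\{0\}\cup\bigcup_{i\in I(u)}\partial g_i(u)\Big).$$
The left side generates $N(S,u)$, so (2) holds at $u$.

Now let the data be $C^1$. Assertion i) is (H), so Theorem 4.1 gives iv) ⇒ i).

The implication v) ⇒ iv) is known, and we recall the argument of [2]. For infeasible $x$ near $\bar x$, Lemma 2.3 with $\theta=1/2$ gives $u\in S$ near $\bar x$ and a nonzero $x^*\in N(S,u)$. By (2) and Carathéodory's theorem, $x^*$ is a nonnegative combination of linearly independent gradients $\nabla g_i(u)$, $i\in K\subset I(u)$. Independence implies $K\in\mathcal I$. Since $x^*\in N(S_K,u)$ and $\|x^*\|\le 1$,
$$\tfrac12d(x,S)\le\langle x^*,x-u\rangle\le d(x,S_K),$$
and (5) gives iv).

Finally, suppose that ii) holds throughout $S$. By iii), the convex function $F=\max_Kd(\cdot,S_K)$ agrees with $d(\cdot,S)$ near each point of $S$. The two functions therefore have the same subdifferential there. For $x\notin S$ and $0<\theta<1$, Lemma 2.3 gives
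$$F(x)\ge\langle x^*,x-u\rangle\ge\theta\, d(x,S).$$
Since also $F\le d(\cdot,S)$, the two functions coincide. The inequality in (11) follows from (5). □

**Remark 5.1** Suppose that ii) holds in a Hilbert space. Multiplying (12) by $2\rho$ and integrating gives $d^2=\sum_Kc_Kd_K^2$. Differentiation shows that the metric projections satisfy $P_S=\sum_Kc_KP_{S_K}$ near $\bar x$.

Let $\Sigma(g,\bar x)\subset\{-,0,+\}^I$ be the set of sign vectors $(\operatorname{sgn}g_i(x))_{i\in I}$ that occur in every neighbourhood of $\bar x$.

**Corollary 5.1 (Invariance)** *Let $g$ be a convex $C^1$ system that satisfies Guignard's condition at all feasible points near its solution $\bar x$. Let $\tilde g$ be a continuous convex system on any Banach space, with a solution $\tilde x$ such that $\Sigma(\tilde g,\tilde x)=\Sigma(g,\bar x)$. Then $\tilde g$ has an error bound at $\tilde x$ and satisfies Guignard's condition at all nearby feasible points.*

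**Proof.** There are finitely many sign vectors. Hence $\Sigma(g,\bar x)$ determines the sets $V(x)$ that occur in small neighbourhoods of $\bar x$.

It also determines $\mathcal I$. Indeed, if $x_K$ is a Slater point for $K$, then so is every point of the segment $(\bar x,x_K]$. Thus $K\in\mathcal I$ exactly when some member of $\Sigma(g,\bar x)$ is negative on $K$.

Assertion i) of Theorem 5.1 therefore passes from $g$ to $\tilde g$. □

In particular, among convex $C^1$ systems, the error bound is invariant under local homeomorphisms that preserve the sign of each constraint. No Lipschitz property of the homeomorphism is needed.

## 6 Guignard's constraint qualification on the whole feasible set: a sphere theorem

For analytic convex systems, the sets $V(x)$ can be replaced by a single integer. Assume that $S\ne\emptyset$. Let $A$ be the set of indices $i$ for which $g_i$ vanishes on $S$. Let $M$ be the closed affine hull of $S$, and let $k$ be its codimension.

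**Theorem 6.1** *Let the $g_i$ be convex and continuous. Consider the conditions*

* (a) *$k<\infty$ and $\tilde H_{k-1}(\mathcal I[A])\ne0$;*
* (b) *$S=\{x\in M: g_j(x)\le0\ \forall j\notin A\}$.*

*Together they imply an error bound, and hence Guignard's condition, at every point of $S$.*

*Conversely, if the $g_i$ are $C^1$ and Guignard's condition holds on $S$, then* (a) *and* (b) *hold, and $\mathcal I[A]$ is homotopy equivalent to a sphere of dimension $k-1$.*

**Proof.** Averaging finitely many feasible points gives $x^0\in S$ with $I(x^0)=A$. Put $L=M-x^0$.

**Step 1: sufficiency.** By (b), $x^0$ is interior to $S$ relative to $M$. For $i\in A$, all members of $\partial g_i(x^0)$ therefore vanish on $L$. Hence the sets
$$U_i=\{h\in X/L:\ g_i'(x^0;h)<0\},\qquad i\in A,$$
are well defined. They are open convex cones, possibly empty, in $X/L\cong\mathbb R^k$. None contains $0$, and their nerve is $\mathcal I[A]$.

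Suppose that $k\ge1$. The union of the $U_i$ is homotopy equivalent to an open subset of the unit sphere. A proper open subset of that sphere has no homology in degree $k-1$. By (a) and the nerve theorem, the $U_i$ cover $\mathbb R^k\setminus\{0\}$.

Choose $a_i\in\partial g_i(x^0)$. For each $h\ne0$ in $X/L$, some $i\in A$ satisfies $\langle a_i,-h\rangle\le g_i'(x^0;-h)<0$. By compactness of the sphere there is $c>0$ with
$$d(x,M)\le c\max_{i\in A}\langle a_i,x-x^0\rangle\le c\,g_+(x)\qquad\forall x\in X.$$
If $k=0$, the bound $d(x,M)\le c\,g_+(x)$ is trivial.

For $x$ near a given $\bar x\in S$, choose $y\in M$ with $\|y-x\|\le2c\,g_+(x)$. Since $g_+$ is locally Lipschitz, $g_+(y)\le c'g_+(x)$ for a constant $c'$. Apply (5) within $M$ to the constraints outside $A$, with Slater point $x^0$. By (b), this bounds $d(y,S)$ by a constant multiple of $g_+(y)$. If $A=I$, then $y\in S$ already. This proves (3).

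**Step 2: necessity.** Let $u\in S$ satisfy $I(u)=A$. For $i\in A$, the function $g_i$ is constant on $S$, so $\nabla g_i(u)\in L^\perp$. Guignard's condition gives
$$L^\perp\subset N(S,u)=\sum_{i\in A}\mathbb R_+\nabla g_i(u)\subset L^\perp. \tag{13}$$
Taking $u=x^0$, we see that $k$ is finite and that these gradients positively span a space of dimension $k$. They are therefore balanced. Lemma 2.2 shows that $\mathcal I[A]$ is a homotopy sphere of dimension $k-1$, which proves (a).

Suppose that (b) fails. Then some $y\in M\setminus S$ satisfies $g_j(y)\le0$ for all $j\notin A$. After moving $y$ slightly towards $x^0$, we may assume that these inequalities are strict. Let $v$ be the last point of $S$ on the segment from $x^0$ to $y$. Then $I(v)=A$.

Apply Lemma 2.3 to a point $z\in(v,y]$ close to $v$. We obtain $u\in S$ close to $v$, so that $I(u)=A$, and $x^*\in N(S,u)$ with $\langle x^*,z-u\rangle>0$. Since $z-u\in L$, this contradicts (13). □

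**Corollary 6.1 (Analytic data)** *Let the $g_i$ be convex, $C^1$ and analytic along every line. Then Guignard's condition holds on $S$ if and only if $k<\infty$ and $\tilde H_{k-1}(\mathcal I[A])\neq0$.*

**Proof.** Since $S$ is convex, every point of $(\operatorname{aff}S)\setminus S$ lies on a line through two distinct points of $S$. For $i\in A$, analyticity gives $g_i=0$ on $\operatorname{aff}S$, and continuity extends this to $M$. So (b) holds automatically. □

In Example 1.1, $\mathcal I[A]$ is a circle and $k=n$. The corollary shows again that Guignard's condition holds only for $n=2$.

## 7 Counterexamples

All the examples are in $\mathbb R^2$, with $\bar x=0$.

**Example 7.1 (Signs do not decide the nondifferentiable convex case)** Compare the systems
$$x^2+y\le0,\quad x^2-y\le0\qquad\text{and}\qquad |x|+y\le0,\quad|x|-y\le0.$$
The homeomorphism $(x,y)\mapsto(x|x|,y)$ transforms one into the other. They have the same sign vectors, the same Slater complex (two points), and $S=\{0\}$. Their residuals are $x^2+|y|$ and $|x|+|y|$, so only the second has an error bound.

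Thus (H) is not necessary without differentiability. Moreover, no condition on sign vectors can characterize error bounds for all continuous convex systems.

**Example 7.2 (Guignard's condition cannot replace (H) without convexity)** Let $g_1=-y$ and $g_2=x^2(x^2-y)$. Then $S=\{y\ge x^2\}$. Its normal cone is generated by $\nabla g_1$ at the origin and by $\nabla g_2$ at every other boundary point. So (2), written with gradients, holds on $S$.

At $(t,0)$, $t\neq0$, the residual is $t^4$, while the distance to $S$ is asymptotic to $t^2$. Condition (H) detects the failure, since $V(t,0)=\{2\}$ and $\Delta[\{2\}]=\{\emptyset\}$.

**Example 7.3 (Condition (H) does not imply a slope condition)** Put
$$D=(-\infty,0]\cup\{2^{-l}:l\in\mathbb Z\},\qquad\varphi(x)=\max(x,0)+2d(x,D),$$
and let $g_1=\varphi(x)+y$, $g_2=\varphi(x)-y$, $g_3=x$.

The function $\varphi$ is $3$-Lipschitz, so the directions $(-1,\mp4)$ show that $\{1,3\},\{2,3\}\in\Delta$. Since $g_1+g_2\ge0$, we have $\{1,2\}\notin\Delta$. Thus $\Delta$ is a path with middle vertex $3$, and $\{1,2\}$ is the only nonempty set that spans a nonacyclic subcomplex. A point that violates the first two constraints has $x>0$, and so violates the third. Hence (H) holds.

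Nevertheless, $g_+=\varphi(x)+|y|$ has a strict local minimum at each of the infeasible points $(2^{-l},0)$. Its slope vanishes there.

**Example 7.4 (The selected subcomplexes need not be cones)** Let $u_1,\dots,u_5$ be the vertices of a regular pentagon inscribed in the unit circle, and let
$$g_i(z)=\|z\|\cos50^\circ-\langle u_i,z\rangle.$$
The Slater complex is a cycle of length five. Every $z\ne0$ satisfies either one constraint or two adjacent ones. The violated constraints span a path, so (H) holds. A path with four vertices occurs. It is neither a cone nor a homotopy sphere, which Lemma 2.2 rules out for differentiable data.

## 8 Topological invariance of the SCHIP property

Let $C_1,\dots,C_m$ be proper closed convex subsets of $\mathbb R^n$ with nonempty interiors, and let $C=\bigcap_iC_i\ne\emptyset$. The family has the strong conical hull intersection property (SCHIP) if $N(C,x)=\sum_iN(C_i,x)$ for all $x\in C$. Let $\mathcal N$ be the nerve of the interiors of the $C_i$, and put $V(x)=\{i:x\notin C_i\}$. We call $C_i$ *smooth* if it has exactly one supporting hyperplane at each boundary point.

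**Theorem 8.1** *Suppose that $e(\mathcal N[V(x)])=0$ for all $x\notin C$ in some open neighbourhood of $C$. Then the family has SCHIP, and there is $c>0$ such that*
$$d(x,C)\le c\,(1+\|x\|)\max_id(x,C_i)\qquad\forall x\in\mathbb R^n. \tag{14}$$
*Conversely, if the $C_i$ are smooth and have SCHIP, then the hypothesis on $\mathcal N$ holds.*

**Proof.** The signed distances $g_i=d(\cdot,C_i)-d(\cdot,\mathbb R^n\setminus C_i)$ are convex and continuous. Their Slater complex is $\mathcal N$, and $g_+=\max_id(\cdot,C_i)$. Theorem 5.1 gives (14) and Guignard's condition. The latter implies SCHIP, because $\partial g_i(x)\subset N(C_i,x)$ for $i\in I(x)$.

For the converse, let $\gamma_i$ be the gauge of $C_i$ about one of its interior points, and take $g_i=\gamma_i^2-1$. Smoothness makes these convex functions differentiable, hence $C^1$. Their Slater complex is again $\mathcal N$, and $N(C_i,x)=\mathbb R_+\nabla g_i(x)$ on the boundary of $C_i$. So SCHIP is Guignard's condition for this system, and the implication v) ⇒ ii) of Theorem 5.1 applies. □

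A homeomorphism of $\mathbb R^n$ preserves interiors, intersections and neighbourhoods. It therefore preserves the hypothesis on $\mathcal N$, which gives the last result.

**Corollary 8.1** *Suppose that the $C_i$ are smooth and have SCHIP. If a homeomorphism of $\mathbb R^n$ maps each $C_i$ onto a convex set, then the image family has SCHIP and satisfies an estimate of the form (14).*
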